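\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{When Does Purification Respect a Split?\\ Sharp Bounds for the Functional ANOVA from Likelihood-Ratio Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Purification moves mass from the interactions of a tree-based model into its main effects, and the outcome depends on the feature distribution.
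We ask when the resulting main effects still agree with the splits of the trees.
In general they need not: a single leaf of value $1$ can produce a main effect of any size, pointing the wrong way.
We show that this distortion is controlled by the \emph{width} $\kappa$ of the distribution, the number of likelihood-ratio chains needed to cover the conditional laws of one feature given the other.
Across its split, a leaf of value $1$ raises the purified main effect by at least $1-\kappa$ and at most $\kappa$, and both constants are sharp.
Gaussian copulas and totally positive densities have width one, so under these distributions pairwise purification never reverses or amplifies a split, whatever the correlation, the marginals or the number of bins.
It follows that the functional ANOVA of a pairwise tree model exists and is bounded in cases where the maximal correlation is $1$, and that mass-moving converges at a rate free of the correlation.
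The guarantees fail under stochastic monotonicity alone, and they fail for three-way interactions even under multivariate total positivity.
\end{abstract}

\section{Motivation}

Lengerich et al.~\citep{lengerich} make an additive model with interactions identifiable by \emph{purifying} it. Each pairwise term is rewritten as
\begin{equation}
F(X,Y)=f_0+a(X)+b(Y)+R(X,Y),\qquad \E a=\E b=0,\qquad \E[R\mid X]=\E[R\mid Y]=0. \label{eq:pure}
\end{equation}
The curve $a$ is then plotted and read as the effect of $X$.
Their experiments show that such effects can change in size, and even in sign, when the feature distribution changes.
This raises a basic question: how much of what the trees say about $X$ is guaranteed to survive in $a$?

\subsection{A Split That Is Reversed}
\label{sec:example}

Purification is linear, so we begin with one leaf of a depth-two tree, the AND of two splits:
\begin{equation}
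F(x,y)=\ind{x>s}\,\ind{y>s'}. \label{eq:and}
\end{equation}
Moving $x$ upward across $s$ raises the prediction by $0$ or by $1$.
If $X$ and $Y$ are independent, $a$ is a step of height $\Pp(Y>s')$, as one would hope.

Now take $s=s'=2$ and let $(X,Y)$ be uniform on the six cells
\[
(1,1),\quad(3,1),\quad(3,3),\quad(2,3),\quad(2,2),\quad(4,2).
\]
On these cells \eqref{eq:pure} holds with $R=0$, $f_0=\frac16$, $b=(-\frac23,\frac13,\frac13)$ and
\[
a=\big(\tfrac12,\,-\tfrac12,\,\tfrac12,\,-\tfrac12\big).
\]
The model is nondecreasing in $x$ for every $y$, yet its purified main effect \emph{falls} by $1$ from the lowest bin to the highest.
With more bins the fall can be made arbitrarily large.

One might blame strong dependence, because the usual bounds on $a$ diverge as the maximal correlation approaches $1$.
We will see that strong dependence alone cannot do this. What it takes is conditional laws of $X$ that cannot be put in order.

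\subsection{Contributions}

\begin{itemize}
\item We bound the distortion of a split by the likelihood-ratio width of the distribution, with the best constants for every width (Theorems~\ref{thm:split} and~\ref{thm:sharp}).
\item We deduce existence and uniform bounds for the functional ANOVA of pairwise models of bounded variation (Theorem~\ref{thm:bv}). We also obtain guarantees for mass-moving, for binning and for shifts of the marginals, none of which depends on the correlation (Section~\ref{sec:calc}).
\item We show that the two most natural extensions, to stochastically monotone distributions and to three-way interactions, are false (Section~\ref{sec:discussion}).
\end{itemize}

\section{Related Work}

The functional ANOVA for dependent features goes back to Stone~\citep{stone} and Hooker~\citep{hooker}.
Its theory usually assumes a density bounded above and below, or bounded below by a multiple of the product of its marginals \citep{stone,chastaing}.
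Bounded densities are also the setting of the TreeHFD error bounds of B\'enard~\citep{benard} and of the Riesz bases of Ferrere et al.~\citep{ferrere}.
Il Idrissi et al.~\citep{idrissi} replace density bounds by a condition on angles between subspaces, which for two features requires maximal correlation below $1$.
Some assumption is needed, since sums of univariate $L^2$ spaces need not be closed \citep{rt}.
These existence theorems cover all square-integrable functions and all orders of interaction.
We treat pairwise functions of bounded variation. In exchange we get pointwise and sign information, with constants that do not deteriorate as the dependence grows.

For discrete $X$, the main effect $a$ is the coefficient vector of a regression on treatment indicators with saturated controls $Y$.
For two treatment levels, Angrist~\citep{angrist} showed that the coefficient is a convex average of conditional effects.
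Goldsmith-Pinkham, Hull and Koles\'ar~\citep{ghk} showed that this fails for more levels, a phenomenon they call contamination bias. Section~\ref{sec:example} is an instance.
Their work is the closest to our question, and the identities in \eqref{eq:weights} are their weighting formula written in the basis of splits.
Our contribution is the inequality in \eqref{eq:weights}, which restores convexity for threshold effects at width one and bounds the negative weight at every width.
Weighted least-squares solutions are also known to be bounded uniformly in the weights \citep{stewart,todd}, but for tables that bound grows with the number of bins.

Our proofs borrow three classical ideas: the view of a two-way layout as an electrical network \citep{tjur}, the composition formula of total positivity \citep{karlin}, and paths of alternating row and column moves as a source of examples \citep{ds}.
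The step we believe to be new is Lemma~\ref{lem:flow}, which bounds the current crossing a fixed cut in one direction.

\section{Purification and Width}

Let $X$ be real and let $Y$ take values in a standard Borel space, so that $Y$ may be categorical or a whole vector of features.
Write $w$ for their joint law and $Q_y$ for the law of $X$ given $Y=y$.
We always assume that $w$ is \emph{identifiable}: $\alpha(X)=\beta(Y)$ almost surely only when both sides are constant.

A \emph{purification} of a bounded measurable $F$ is a decomposition \eqref{eq:pure} with square-integrable terms.
There is at most one, since $f_0+a+b$ must be the least-squares additive fit to $F$.
It exists when $X$ takes finitely many values, because the additive functions then form a closed subspace.
Pointwise statements about $a$, $b$ and $R$ are meant almost everywhere.
We write $\osc h=\sup h-\inf h$, $r_+=\max(r,0)$ and $r_-=(-r)_+$.

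For finite measures on the line, the likelihood-ratio order is defined by
\[
Q\preceq Q'\quad\Longleftrightarrow\quad Q(I)\,Q'(J)\ge Q(J)\,Q'(I)\ \text{ for all intervals $I$ lying to the left of $J$}.
\]
Single points count as intervals.

\begin{definition}
A \emph{chain} is a measurable set of values $y$ whose laws $Q_y$ are pairwise comparable under $\preceq$.
The \emph{width} of $w$ is the least number of chains that cover almost all values of $Y$.
\end{definition}

Every finite table has finite width.
For a positive table, $\preceq$ is the coordinatewise order on the vectors $(w_{i+1,y}/w_{i,y})_i$. By Dilworth's theorem \citep{dilworth}, the width is then the largest number of pairwise incomparable columns.
Grouping the values of $X$ into intervals preserves identifiability and cannot increase the width.

A kernel $k\ge0$ is \emph{totally positive} (TP$_2$) if $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ for $x<x'$ and $y<y'$.
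The width is one whenever $w$ has a density $u(x)v(y)k(x,\theta(y))$ with respect to a product measure, where $k$ is TP$_2$ and $\theta$ is \emph{any} measurable real function. Examples include:
\begin{itemize}
\item Gaussian copulas, with arbitrary marginals and any correlation in $(-1,1)$;
\item $X=\theta(Y)+\xi$, where the noise $\xi$ is independent of $Y$ and has a log-concave density \citep{karlin};
\item binned versions of the last model, such as ordered logit and ordered probit.
\end{itemize}
If the values of $Y$ fall into $\kappa$ groups, each with its own log-concave noise law, the width is at most $\kappa$.
Our results also tolerate bounded perturbations of the density.

\begin{definition}
The law $w$ is \emph{$K$-ordered} if $\gamma w^0\le w\le\Gamma\gamma w^0$ for some law $w^0$ of width $\kappa$ and some constants $\gamma>0$ and $\Gamma\ge1$ with $\Gamma^2\kappa\le K$.
\end{definition}

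A law of width $\kappa$ is $\kappa$-ordered, and this is the case to keep in mind.
A density on the unit square with values in $[c_1,c_2]$, where $c_1>0$, is $(c_2/c_1)^2$-ordered, so the classical setting is included.

\section{Bounds on Pure Effects}

All proofs are in Appendix~\ref{sec:analysis}.

\subsection{One Split}

\begin{theorem}\label{thm:split}
Let $w$ be $K$-ordered and let $F(x,y)=\ind{x>s}h(y)$ with $0\le h\le1$. Then $F$ has a purification, $\osc a\le K$, and
\begin{equation}
1-K\ \le\ a(x')-a(x)\ \le\ K\qquad\text{whenever }x\le s<x'. \label{eq:split}
\end{equation}
If $X$ takes finitely many values, then for any two of them, $x<x'$, there is a bounded function $\lambda$ such that, for every bounded $h$,
\begin{equation}
a(x')-a(x)=\E[\lambda(Y)h(Y)],\qquad \E\lambda(Y)=\ind{x\le s<x'},\qquad \E\lambda(Y)_+\le K. \label{eq:weights}
\end{equation}
\end{theorem}

At width one, \emph{every} value of the main effect above the split is at least \emph{every} value below it, and the whole curve fits in an interval of length $1$.
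In the finite case, \eqref{eq:weights} then forces $\lambda\ge0$ across the split, so each such contrast is a convex average of the jumps $h(y)$.
Each further chain can cost one unit in each direction, and in the worst case it does.

\begin{theorem}\label{thm:sharp}
Fix $\kappa\ge1$ and let $F$ be the leaf \eqref{eq:and}. Over all finite tables of width at most $\kappa$ and all $x\le s<x'$, the supremum of $a(x')-a(x)$ is $\kappa$ and the infimum is $1-\kappa$.
\end{theorem}

\subsection{Whole Models}

For a bounded function $h$ of $y$, let $\|h\|_*=(\sup h)_++(\inf h)_-$. This is the length of the smallest interval containing $0$ and the range of $h$.
The variation of $F$ in $x$ is
\[
V(F)=\sup_{x_0<\dots<x_N}\ \sum_{i=1}^N\|F(x_i,\cdot)-F(x_{i-1},\cdot)\|_*.
\]
It equals $1$ for the leaf \eqref{eq:and}. For a tree ensemble it is at most twice the sum of the absolute leaf values.

\begin{theorem}\label{thm:bv}
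If $w$ is $K$-ordered, every bounded measurable $F$ with $V(F)<\infty$ has a purification with bounded terms, and
\[
\osc a\le K\,V(F),\qquad |R|\le K\,V(F).
\]
\end{theorem}

Even existence does not follow from the conditions of \citep{chastaing,idrissi}.
For example, let $Y$ be Cauchy and let $X=Y+\xi$ with standard Gaussian noise. The width is one.
The maximal correlation is $1$, because the correlation of $\ind{X>r}$ and $\ind{Y>r}$ tends to $1$ as $r\to\infty$.

The next corollary rules out the reversal of Section~\ref{sec:example} for all monotone models.

\begin{corollary}\label{cor:monotone}
Let $w$ have width one, let $X$ take the values $1,\dots,m$, and let $F$ be bounded, with increments $\Delta_s(y)=F(s+1,y)-F(s,y)$. For $i<j$,
\[
a(j)-a(i)\ \ge\ \sum_{i\le s<j}\inf\Delta_s\ -\sum_{s<i\text{ or }s\ge j}\osc\Delta_s .
\]
In particular, $a(m)\ge a(1)$ whenever $F$ is nondecreasing in $x$.
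\end{corollary}

A model $\sum_jf_j+\sum_{j<k}f_{jk}$ in many features is purified one pair at a time, using only the bivariate marginals.
Our bounds therefore apply in any dimension.
Under a nonsingular Gaussian copula, for instance, purification changes $f_j$ by a function of oscillation at most $\sum_{k\ne j}V(f_{jk})$, with the variation taken in $x_j$.
The correlation matrix does not appear in this bound.

\section{Calculating Pure Effects}
\label{sec:calc}

\subsection{Convergence of Mass-Moving}

The mass-moving algorithm of \citep{lengerich} starts from $T^0=F$ and centers columns and rows in turn:
\[
T^{t}=T^{t-1}-\E[T^{t-1}\mid Y]\quad(t\text{ odd}),\qquad T^{t}=T^{t-1}-\E[T^{t-1}\mid X]\quad(t\text{ even}).
\]
We measure the unpurified mass by $M^t=\E|T^{t+1}-T^t|$.
Theorem~2 of \citep{lengerich} states that this mass, in a slightly different normalization, decays like $2^{-t}$ for every distribution.
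That rate cannot hold in general.
The algorithm is two-variable backfitting, whose geometric rate is governed by the maximal correlation \citep{bht}.
For the AND of two fair bits with correlation $\rho\ge0$, one finds $M^t=\rho^{t-1}(1-\rho^2)/4$.
Finite width gives a rate that is uniform in the correlation.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:bv}, for all $t\ge1$,
\[
\|T^t-R\|_2\le\frac{K\,V(F)}{2\sqrt t},\qquad M^t\le\frac{K\,V(F)}{t+1}.
\]
For the leaf \eqref{eq:and} and each $t\ge2$, some table of width one has $\|T^t-R\|_2\ge1/(7\sqrt t)$ and $M^t\ge1/(7t)$, and some table of unrestricted width has $\|T^t-R\|_2\ge1/5$.
\end{theorem}

The spectral estimate behind the upper bounds is standard. The new input is the bound on $a$.

\subsection{Choosing the Bins}

When the features are continuous, the functional ANOVA of a tree is generally not piecewise constant, so purifying a table only approximates it.
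The error bounds in \citep{benard} require a bounded density that varies little within cells.
Under total positivity, quantile bins suffice.

\begin{corollary}\label{cor:bins}
Let $w$ have a TP$_2$ density and let $F$ be the leaf \eqref{eq:and}. Cut each axis into finitely many intervals, refining the splits, so that each interval is a single point or has probability at most $\delta\le1$.
If $R^{\mathrm{bin}}$ is the pure interaction of the resulting table, then $\|R^{\mathrm{bin}}-R\|_2\le3\delta^{1/4}$.
\end{corollary}

\subsection{Shifting the Marginals}

A table is often adapted to a new population by rescaling its rows and columns until it has prescribed marginals. For a positive table and positive marginals, the rescaled table exists and is unique \citep{sinkhorn}.
Purified main effects are the derivatives of $\E F$ under this operation, a link familiar from estimation with known marginals \citep{brw}.

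\begin{corollary}\label{cor:rake}
Let $w$ and $w'$ be rescalings of the same positive TP$_2$ table, with positive marginals $(\mu,\nu)$ and $(\mu',\nu')$. For all $s$ and $s'$,
\[
|w(X>s,Y>s')-w'(X>s,Y>s')|\le d_{\mathrm{TV}}(\mu,\mu')+d_{\mathrm{TV}}(\nu,\nu').
\]
\end{corollary}

The table $e^{-(x-y)^2/\varepsilon}$ is TP$_2$. So this is also a Lipschitz bound for the distribution functions of discrete entropic transport plans on the line, with a constant independent of $\varepsilon$.
General stability estimates such as \citep{en} cover many more costs, but their constants depend on the regularization.

\section{Discussion}
\label{sec:discussion}

\subsection{Stochastic Monotonicity Is Not Enough}

Under total positivity, each feature is stochastically increasing in the other: $\Pp(Y>y\mid X=x)$ is nondecreasing in $x$, and likewise with the roles exchanged.
This weaker form of positive dependence gives no bound at all.

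\begin{proposition}\label{prop:si}
For every $n\ge1$ there is a positive $(2n+1)\times(2n+1)$ table in which each feature is stochastically increasing in the other, and a leaf \eqref{eq:and}, such that $a(x')-a(x)\le2-n$ for some $x\le s<x'$.
\end{proposition}

\subsection{Three-Way Interactions Are Different}

An array is multivariate totally positive (MTP$_2$) if $w(u\vee v)w(u\wedge v)\ge w(u)w(v)$, where maxima and minima are taken coordinatewise.
By Theorem~\ref{thm:bv}, the pure interaction of an AND of two splits is at most $1$ in absolute value under total positivity.
A third feature destroys this bound, even if it is Boolean.

\begin{proposition}\label{prop:three}
For every $n\ge1$ there is a positive MTP$_2$ array of size $(2n+1)\times(2n+1)\times2$, and an AND of three splits, whose pure three-way interaction has an entry of absolute value at least $n/3$.
\end{proposition}

\subsection{Shape Can Come from the Distribution}
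\label{sec:shape}

Theorem~\ref{thm:split} orders the two sides of a split, but it does not make $a$ monotone within a side.
Let $Y$ be Boolean, $F=\ind{x>s}\,y$ and $p(x)=\Pp(Y=1\mid X=x)$. Least squares gives
\[
a(x)=\big(\ind{x>s}-\theta\big)\,p(x)+\text{const},\qquad
\theta=\frac{\E[\ind{X>s}\Var(Y\mid X)]}{\E\Var(Y\mid X)}\in[0,1].
\]
On each side of the split, $a$ is a scaled copy of $p$.
Lengerich et al.~\citep{lengerich} attribute rough purified curves to noise in the fitted interactions.
The formula shows a second source: a single noiseless leaf inherits any roughness in the weights.

\section{Conclusions and Future Work}

Pairwise purification can magnify a split by at most the likelihood-ratio width of the feature distribution, and can reverse it by at most the width minus one.
For Gaussian copulas and totally positive densities it does neither.

Finite width is a sufficient condition. The bound is sharp over each width class, but not for each distribution: the laws of Section~\ref{sec:shape} can have width two and never reverse the split.
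We do not know whether the factor $\Gamma^2$, or the exponent in Corollary~\ref{cor:bins}, is optimal.
Finally, sampling noise can give an empirical table a large width even when the population has width one.
Estimating the weights under a total positivity constraint \citep{hutter} would enforce our guarantees, and it would be useful to test this on real models.

\appendix
\section{Analysis}
\label{sec:analysis}

All the upper bounds rest on one inequality.
Think of $c$ as conductances and of $\varphi$ as a potential.
The lemma says that the current crossing a fixed cut in one direction, with no credit for the current that returns, is at most the current crossing a single level of the potential.

\begin{lemma}\label{lem:flow}
Let $L$ and $H$ be disjoint finite sets. Let $c$ be a symmetric nonnegative matrix indexed by $L\cup H$ such that
\begin{equation}
c_{kl}\,c_{k'l'}\le c_{kk'}\,c_{ll'}\qquad\text{for all }k,k'\in L\text{ and }l,l'\in H. \label{eq:four}
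\end{equation}
For every $\varphi:L\cup H\to\mathbb R$ there is $\tau:L\cup H\to[0,1]$ such that
\begin{equation}
\tau_u(1-\tau_v)>0\quad\Longrightarrow\quad\varphi_u\ge\varphi_v \label{eq:level}
\end{equation}
and
\begin{equation}
\sum_{k\in L,\,l\in H}c_{kl}(\varphi_l-\varphi_k)_+\ \le\ \sum_{u,v\in L\cup H}c_{uv}\,\tau_u(1-\tau_v)(\varphi_u-\varphi_v). \label{eq:flow}
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
List the points as $u_1,\dots,u_m$ in nonincreasing order of $\varphi$.
For $r\in[0,m]$, set $\tau_{u_j}=\min\{1,(r-j+1)_+\}$.
If $\tau_{u_j}>0$ and $\tau_{u_i}<1$, then $j-1<r<i$, so $j\le i$.
Hence \eqref{eq:level} holds for every $r$, and every term on the right of \eqref{eq:flow} is nonnegative.

Put $I_{kl}=c_{kl}(\varphi_l-\varphi_k)_+$ and let $S$ be the left side of \eqref{eq:flow}. Summing over $k\in L$ and $l\in H$, define
\[
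S_\uparrow=\sum I_{kl}\,\tau_k\tau_l,\qquad
S_\downarrow=\sum I_{kl}(1-\tau_k)(1-\tau_l),\qquad
S_\times=\sum I_{kl}\,\tau_l(1-\tau_k).
\]
When $I_{kl}>0$, \eqref{eq:level} gives $\tau_k(1-\tau_l)=0$. Therefore $S=S_\uparrow+S_\downarrow+S_\times$.
As $r$ goes from $0$ to $m$, the difference $S_\uparrow-S_\downarrow$ moves continuously from $-S$ to $S$.
Fix $r$ with $S_\uparrow=S_\downarrow$.

Let $S_L$ be the part of the right side of \eqref{eq:flow} with $u,v\in L$, and $S_H$ the part with $u,v\in H$.
The part with $u\in H$ and $v\in L$ is $S_\times$.
Now expand
\[
S_\uparrow S_\downarrow=\sum_{k,k'\in L}\ \sum_{l,l'\in H}c_{kl}c_{k'l'}\,\tau_k\tau_l(1-\tau_{k'})(1-\tau_{l'})\,(\varphi_l-\varphi_k)_+(\varphi_{l'}-\varphi_{k'})_+ .
\]
In a nonzero term we have $\varphi_l>\varphi_k\ge\varphi_{l'}>\varphi_{k'}$, where the middle inequality comes from \eqref{eq:level}. Thus
\[
\varphi_l-\varphi_k\le\varphi_l-\varphi_{l'},\qquad \varphi_{l'}-\varphi_{k'}\le\varphi_k-\varphi_{k'}.
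\]
Together with \eqref{eq:four}, this bounds the term by
\[
\big[c_{kk'}\tau_k(1-\tau_{k'})(\varphi_k-\varphi_{k'})\big]\cdot\big[c_{ll'}\tau_l(1-\tau_{l'})(\varphi_l-\varphi_{l'})\big].
\]
These products are nonnegative for all indices, so summing gives $S_\uparrow S_\downarrow\le S_LS_H$. Finally,
\[
S=S_\times+2\sqrt{S_\uparrow S_\downarrow}\le S_\times+2\sqrt{S_LS_H}\le S_\times+S_L+S_H,
\]
which is at most the right side of \eqref{eq:flow}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:split} and~\ref{thm:bv} and Corollary~\ref{cor:monotone}}

\begin{proof}
In Steps 1--3, $X$ takes finitely many values, each with positive probability.

\emph{Step 1: the weights.}
For functions of $X$, define $B(\psi,\chi)=\E\Cov(\psi(X),\chi(X)\mid Y)$.
This form is positive semidefinite, and by identifiability its kernel consists of the constants.
Given $x<x'$, there is therefore a function $\varphi$ with
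\begin{equation}
B(\psi,\varphi)=\psi(x')-\psi(x)\qquad\text{for all }\psi. \label{eq:potential}
\end{equation}
By \eqref{eq:pure}, $\E\Cov(R,\varphi(X)\mid Y)=\E[R\,\varphi(X)]=0$. Hence
\[
a(x')-a(x)=B(a,\varphi)=\E\Cov(F,\varphi(X)\mid Y).
\]
Let $L$ be the set of values of $X$ that are at most $s$, and let $H$ be the set of the others.
For $F=\ind{x>s}h(y)$, the last expression is $\E[\lambda(Y)h(Y)]$, where
\[
\lambda(y)=\Cov\big(\ind{X>s},\varphi(X)\mid Y=y\big)=\sum_{k\in L,\,l\in H}Q_y(k)Q_y(l)(\varphi_l-\varphi_k).
\]
Taking $\psi=\ind{\cdot>s}$ in \eqref{eq:potential} gives $\E\lambda(Y)=\ind{x\le s<x'}$.

\emph{Step 2: each chain carries positive weight at most $\Gamma^2$.}
Let $Q^0_y$ be the conditional laws under $w^0$, and take a version $g$ of $dw/dw^0$ with values in $[\gamma,\Gamma\gamma]$.
Then $Q_y(u)=g(u,y)Q^0_y(u)/z(y)$ for a normalizing constant $z(y)$.
So $Q^*_y=\gamma Q^0_y/z(y)$ satisfies $Q^*_y\le Q_y\le\Gamma Q^*_y$.
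Fix one of the $\kappa$ chains $C$ of $w^0$ and put
\[
c_{uv}=\E\big[\ind{Y\in C}\,Q^*_Y(u)Q^*_Y(v)\big].
\]
Let $Y'$ be an independent copy of $Y$ and write $D(k,l)=Q^*_Y(k)Q^*_{Y'}(l)-Q^*_Y(l)Q^*_{Y'}(k)$.
Expanding the product shows that
\[
c_{kk'}c_{ll'}-c_{kl}c_{k'l'}=\tfrac12\,\E\big[\ind{Y,Y'\in C}\,D(k,l')\,D(k',l)\big].
\]
When $Y,Y'\in C$, the measures $Q^*_Y$ and $Q^*_{Y'}$ are comparable. So $D$ is either nonnegative on all of $L\times H$ or nonpositive on all of it.
This proves \eqref{eq:four}. With $\tau$ from Lemma~\ref{lem:flow},
\begin{align*}
\E\big[\ind{Y\in C}\lambda(Y)_+\big]
&\le\Gamma^2\sum_{k\in L,\,l\in H}c_{kl}(\varphi_l-\varphi_k)_+ &&\text{as }Q_y\le\Gamma Q_y^*\\
&\le\Gamma^2\sum_{u,v}c_{uv}\,\tau_u(1-\tau_v)(\varphi_u-\varphi_v)&&\text{by \eqref{eq:flow}}\\
&\le\Gamma^2\,\E\sum_{u,v}Q_Y(u)Q_Y(v)\,\tau_u(1-\tau_v)(\varphi_u-\varphi_v)&&\text{by \eqref{eq:level} and }Q_y^*\le Q_y\\
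&=\Gamma^2B(\tau,\varphi)=\Gamma^2(\tau_{x'}-\tau_x)\le\Gamma^2&&\text{by \eqref{eq:potential}}.
\end{align*}
The first equality holds because the terms $\tau_u\tau_v(\varphi_u-\varphi_v)$ cancel in pairs.
Summing over the chains gives $\E\lambda_+\le K$, which completes \eqref{eq:weights}.

For $0\le h\le1$, the contrast $\E[\lambda h]$ lies between $-\E\lambda_-$ and $\E\lambda_+$.
Also $\E\lambda_-=\E\lambda_+-\ind{x\le s<x'}$.
This gives \eqref{eq:split} and $\osc a\le K$.

\emph{Step 3: general $F$.}
Label the values of $X$ as $1,\dots,m$ and write
\[
F(x,y)=F(1,y)+\sum_{s=1}^{m-1}\ind{x>s}\Delta_s(y).
\]
The first term does not affect $a$. By linearity, $a(x')-a(x)=\sum_s\E[\lambda_s\Delta_s]$, with each $\lambda_s$ as in \eqref{eq:weights}.
The positive and negative parts of $\lambda_s$ both have mean at most $K$, so $|\E[\lambda_s\Delta_s]|\le K\|\Delta_s\|_*$.
Thus $\osc a\le KV(F)$.

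Suppose $K=1$. For $x\le s<x'$, the weight $\lambda_s$ is nonnegative with mean $1$, so $\E[\lambda_s\Delta_s]\ge\inf\Delta_s$.
For the other $s$ it has mean $0$, so $|\E[\lambda_s\Delta_s]|\le\osc\Delta_s$.
This proves Corollary~\ref{cor:monotone}.

To bound $R$ for any $K$, fix $y_0$ and let $G(x,y)=F(x,y_0)-F(x,y)$.
Up to a constant, the main effect of $G$ is $F(\cdot,y_0)-a$, which in turn equals $R(\cdot,y_0)$ up to a constant.
Moreover $V(G)=\sum_s\osc\Delta_s\le V(F)$.
Hence $\osc R(\cdot,y_0)\le KV(F)$.
Since $\E[R\mid Y]=0$, we get $|R|\le KV(F)$.

\emph{Step 4: general $X$.}
Let $v(x)$ be the variation of $F$ on $(-\infty,x]$.
It is bounded and nondecreasing, and $|F(x',y)-F(x,y)|\le|v(x')-v(x)|$.
Choose nested finite partitions $\mathcal P_N$ of the line into intervals, together generating the Borel sets, such that $v$ varies by at most $1/N$ on each cell of $\mathcal P_N$.
For Theorem~\ref{thm:split}, also require each cell to lie on one side of the split.
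Pick a point $x_I$ in each cell $I$ and set $F_N(x,y)=F(x_I,y)$ for $x\in I$.
Then $F_N\to F$ uniformly and $V(F_N)\le V(F)$. In Theorem~\ref{thm:split}, $F_N=F$.

The pair formed by $Y$ and the cell containing $X$ is identifiable and $K$-ordered.
Steps 1--3 therefore give a centered $a_N$ and a residual $R_N=F_N-a_N-\E[F_N-a_N\mid Y]$ that obey the claimed bounds.
In particular $|a_N|\le KV(F)$, so a subsequence converges weakly in $L^2$ to a centered function $a$ of $X$.
Along it, $R_N$ converges weakly to $R=F-a-\E[F-a\mid Y]$.

Clearly $\E[R\mid Y]=0$.
For $I\in\mathcal P_j$ and $N\ge j$ we have $\E[R_N\ind{X\in I}]=0$. The same then holds for $R$, so $\E[R\mid X]=0$.
Thus \eqref{eq:pure} holds with $f_0=\E F$ and $b=\E[F-a\mid Y]-f_0$.
Each claimed bound on $a$ or $R$ defines a closed convex subset of $L^2$, and so passes to the weak limit.
Since $F$ and $a$ are bounded, so is $b$.
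\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Our counterexamples share one construction.
Label the rows by $p$ and the columns by $q$, both in $\{0,\dots,2n\}$.
Call the cells $(p,p)$ and $(p,p+1)$ the \emph{path}. Weights are given up to normalization.

\begin{lemma}\label{lem:path}
Fix a table $G$. Suppose the weights on the path are positive, and every other weight is at most $\eta$ times the least of them.
As $\eta\to0$, the least-squares additive fit converges, uniformly over such weights, to the additive table $\alpha(p)+\beta(q)$ that agrees with $G$ on the path. This table satisfies
\[
\alpha(p+1)-\alpha(p)=G(p+1,p+1)-G(p,p+1).
\]
The same holds if column $0$ is deleted.
\end{lemma}

\begin{proof}
The path is a spanning tree of the bipartite graph of rows and columns.
So restriction to the path is a linear bijection from additive tables to functions on the path, and the displayed formula follows by subtraction.
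The optimal fit has weighted squared error no larger than that of $\alpha+\beta$.
Dividing by the least weight on the path, its squared residuals on the path sum to at most $\eta\sum_{p,q}(G-\alpha-\beta)^2$, which tends to $0$.
\end{proof}

Let $z_p=(-1)^{p+1}p$, so that $z_0,z_1,z_2,z_3,\ldots=0,1,-2,3,\ldots$.
Place row $p$ at $X=z_p$ and column $q$ at $Y=z_q$. The path then spirals outward around the origin.
Take the leaf $F=\ind{x>0}\ind{y>0}$, which equals $1$ exactly when $p$ and $q$ are both odd.
In the limit of Lemma~\ref{lem:path},
\begin{equation}
a(z_p)-a(z_0)\longrightarrow\lceil p/2\rceil. \label{eq:spiral}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $n=\kappa$ and delete column $0$. For $0\le j<\kappa$, use the weights
\[
\begin{array}{c|ccc}
 & \text{row }2j+2 & \text{row }2j & \text{row }2j+1\\ \hline
\text{column }2j+2 & 1 & \varepsilon & 1\\
\text{column }2j+1 & 0 & 1 & 1/\varepsilon
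\end{array}
\]
and set all other weights to zero.
The three rows are listed in increasing order of $X$. The ratios of the two columns are $0,1/\varepsilon,1/\varepsilon$, which is nondecreasing.
So each such pair of columns is a chain, and the width is at most $\kappa$.
The path has weights at least $1$, which makes the table identifiable, and the other weights are at most $\varepsilon$.
As $\varepsilon\to0$, \eqref{eq:spiral} gives
\[
a(z_{2\kappa-1})-a(z_0)\to\kappa,\qquad a(z_1)-a(z_{2\kappa})\to1-\kappa .
\]
Both contrasts go upward across the split. Theorem~\ref{thm:split} gives the matching bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Let $u_0=a(X)$. For $t\ge1$, let $u_t$ be the conditional expectation of $u_{t-1}$ given $Y$ if $t$ is odd, and given $X$ if $t$ is even.
Induction from \eqref{eq:pure} gives
\begin{equation}
T^t-R=(-1)^{t-1}(u_{t-1}-u_t),\qquad t\ge1. \label{eq:error}
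\end{equation}
The operator $P\psi=\E[\E[\psi\mid Y]\mid X]$ on functions of $X$ is self-adjoint, has spectrum in $[0,1]$, and satisfies $\|u_t\|_2^2=\langle a,P^ta\rangle$.
The maps $u_{t-1}\mapsto u_t$ and $T^t-R\mapsto T^{t+1}-R$ are orthogonal projections. By Pythagoras,
\[
\|T^t-R\|_2^2=\langle a,P^{t-1}(1-P)a\rangle,\qquad \|T^{t+1}-T^t\|_2^2=\langle a,P^{t-1}(1-P)^2a\rangle .
\]
For $r\in[0,1]$ we have $r^{t-1}(1-r)\le1/t$ and $r^{t-1}(1-r)^2\le4/(t+1)^2$.
Theorem~\ref{thm:bv} gives $\|a\|_2\le\frac12\osc a\le KV(F)/2$. Both upper bounds follow.

Next let $X$ and $Y$ be fair bits with correlation $\rho\in[0,1)$, and let $F=XY$.
Then $a=(2X-1)/4$, and $u_t$ is $\rho^t/4$ times $2X-1$ or $2Y-1$, according to the parity of $t$. So
\[
\|T^t-R\|_2=\tfrac14\rho^{t-1}\sqrt{1-\rho^2},\qquad M^t=\tfrac14\rho^{t-1}(1-\rho^2).
\]
Take $\rho^2=1-1/t$. Then $\rho^{t-1}/4\ge e^{-1/2}/4>1/7$, which gives the lower bounds at width one.

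Finally, let $w$ be uniform on the $4n+1$ cells of the spiral path, so that $R=0$.
Put $A(T)=\sum_pT(p,p)-\sum_pT(p,p+1)$. For the leaf, $A(T^0)=n$.
One row and one column contain a single path cell. Every other row or column contains two, which enter $A$ with opposite signs.
Centering such a pair leaves $A$ unchanged, and every centering step preserves $|T|\le1$ on the path.
So each iteration changes $A$ by at most $1$, and $\|T^t\|_2\ge\E|T^t|\ge(n-t)/(4n+1)$.
This exceeds $1/5$ for large $n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bins}}

\begin{proof}
A TP$_2$ density has width one in both directions, so $\osc a\le1$ and $\osc b\le1$.
The likelihood-ratio order implies the stochastic order. Hence conditioning on one feature maps nondecreasing $[0,1]$-valued functions of the other feature to nondecreasing $[0,1]$-valued functions.

Let $g_t=T^{t-1}-T^t$. Then $g_1=\E[F\mid Y]$ and $g_2=\E[F\mid X]-\E[g_1\mid X]$. For $t\ge3$, $g_t$ is minus a conditional expectation of $g_{t-1}$.
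Both $\E[F\mid Y]=\ind{Y>s'}\Pp(X>s\mid Y)$ and $\E[F\mid X]$ are nondecreasing with values in $[0,1]$.
So every $g_t$ is a difference of two such functions, and has total variation at most $2$.

For even $t$, write $F-T^t=\alpha(X)+\beta(Y)$, where $\alpha=g_2+g_4+\dots+g_t$ and $\beta=g_1+g_3+\dots+g_{t-1}$.
Each has total variation at most $t$.
By \eqref{eq:error} and identifiability, $\alpha=a-u_t$ and $\beta=b+u_{t-1}$ up to constants. So each has oscillation at most $2$.
If $\bar\alpha$ is obtained by averaging $\alpha$ within bins, then
\[
\|\alpha-\bar\alpha\|_2^2\le\frac\delta4\sum_{\text{bins }I}(\osc_I\alpha)^2\le\frac{\delta t}{2},
\]
and likewise for $\beta$.

Since $R$ is orthogonal to all additive functions, $\|R^{\mathrm{bin}}-R\|_2$ is the distance from $F-R$ to the additive functions that are constant on bins.
Comparing with $\bar\alpha+\bar\beta$ and using Theorem~\ref{thm:rate},
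\[
\|R^{\mathrm{bin}}-R\|_2\le\frac1{2\sqrt t}+\sqrt{2\delta t}.
\]
Choose an even $t\in[\delta^{-1/2},3\delta^{-1/2}]$. The right side is then at most $(\frac12+\sqrt6)\,\delta^{1/4}\le3\delta^{1/4}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rake}}

\begin{proof}
For $r\in[0,1]$, let $w_r$ be the rescaling with marginals $(1-r)(\mu,\nu)+r(\mu',\nu')$.
The map from logarithmic scaling factors to marginals has a symmetric derivative with quadratic form $\sum w_r(x,y)(\alpha(x)+\beta(y))^2$.
This form is positive definite once we factor out the shift of a constant from $\alpha$ to $\beta$.
By the inverse function theorem, $w_r$ is differentiable in $r$, and $\dot w_r=w_r\cdot(\alpha_r(x)+\beta_r(y))$ for some $\alpha_r$ and $\beta_r$.

Purify the leaf \eqref{eq:and} under $w_r$. Its pure interaction is orthogonal to $\alpha_r+\beta_r$, so
\[
\frac{d}{dr}\sum_{x,y}w_rF=\sum_xa_r(x)(\mu'-\mu)(x)+\sum_yb_r(y)(\nu'-\nu)(y).
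\]
Each $w_r$ is TP$_2$, so $\osc a_r\le1$ and $\osc b_r\le1$ by Theorem~\ref{thm:split}.
The derivative is thus at most $d_{\mathrm{TV}}(\mu,\mu')+d_{\mathrm{TV}}(\nu,\nu')$ in absolute value. Integrate over $r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:si}}

\begin{proof}
Use the spiral and its leaf. For $0<\varepsilon<1\le\Lambda$, set
\[
w(p,p)=\Lambda\varepsilon^{-p},\qquad
w(p,q)=\frac{\varepsilon^{q-p}}{|z_p-z_q|}\quad(q>p),\qquad
w(p,q)=\frac{\varepsilon^{p-q+1}}{|z_p-z_q|}\quad(q<p).
\]
The weights on the path are at least $\varepsilon/(4n)$, and the others are at most $\varepsilon^2$.
By \eqref{eq:spiral}, we can fix $\varepsilon$ so that $a(z_1)-a(z_{2n})\le2-n$ for all $\Lambda\ge1$.

As $\Lambda\to\infty$, for $q\ne p$,
\[
\Lambda\,\Pp(Y=z_q\mid X=z_p)\longrightarrow\frac{\varepsilon^{e(p,q)}}{|z_p-z_q|},\qquad
e(p,q)=\begin{cases}q,&p<q,\\2p-q+1,&p>q.\end{cases}
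\]
Fix $q$ and move $z_p$ away from $z_q$ in either direction.
Then $\max(p,q)=\max(|z_p|,|z_q|)$ does not decrease, so neither does $e(p,q)$. Hence the limit strictly decreases.

Now let $x<x'$ be consecutive values of $X$, and fix a threshold $y$.
If $y\ge x'$, each value of $Y$ above $y$ is more likely given $x'$ than given $x$, once $\Lambda$ is large.
If $y<x$, each value of $Y$ at or below $y$ is more likely given $x$ than given $x'$, once $\Lambda$ is large.
If $x\le y<x'$, then $\Pp(Y>y\mid x)\to0$ and $\Pp(Y>y\mid x')\to1$.
There are finitely many comparisons, so $Y$ is stochastically increasing in $X$ for large $\Lambda$.

For $X$ given $Y$, the corresponding exponent is $p+1$ when $q<p$ and $2q-p$ when $q>p$.
For fixed $p$ it is again nondecreasing in $\max(p,q)$, and the same argument applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Let $m=2n+1$. Place row $p$ at $X=z_p$, but now place column $q$ at $Y=-z_q$.
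Let $p(i)$ be the label of the $i$th smallest value of $X$. The sequence $p(i)$ first decreases and then increases.
The $j$th smallest value of $Y$ has label $q(j)=p(m+1-j)$.
Put $\sigma=i+j-m-1$. For $0<\varepsilon<1\le\Lambda$, define the slices $Z=0$ and $Z=1$ of the array by
\[
w_0=v\,\Lambda^{(\sigma_-)^2},\qquad w_1=v\,\Lambda^{(\sigma_+)^2},\qquad\text{where } v=\varepsilon^{\frac32|p-q|+\frac12(p-q)}.
\]
Thus $v\ge\varepsilon$ on the path and $v\le\varepsilon^2$ elsewhere.

\emph{The array is MTP$_2$ for large $\Lambda$.}
For a positive array it suffices to check the adjacent $2\times2$ minors in each pair of coordinates, with the remaining coordinate fixed \citep{kr}.
The ratio $w_1/w_0=\Lambda^{\sigma|\sigma|}$ is nondecreasing in $i$ and $j$, which settles the pairs involving $Z$.

For the pair $(X,Y)$, consider adjacent rows $i,i+1$ with labels $p,p'$, and adjacent columns $j,j+1$ with labels $q,q'$.
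The mixed difference of $\log v$ on this square is
\[
3\log(1/\varepsilon)\,\sgn(p'-p)\,\sgn(q'-q)\,\ell,
\]
where $\ell$ is the length of the overlap of the segments $[p,p']$ and $[q,q']$.
Now $q\to q'$ is the step $p(m-j)\to p(m-j+1)$ taken backward.
A negative value therefore requires steps $i$ and $m-j$ of the sequence $p(\cdot)$ to have the same direction and to overlap.
Distinct steps in the same direction have disjoint interiors, so this forces $i+j=m$.
On such a square, $\sigma$ takes the values $-1,0,0,1$, and both $(\sigma_-)^2$ and $(\sigma_+)^2$ have mixed difference $1$.
On every other square their mixed differences are nonnegative, by convexity.
So for fixed $\varepsilon$, both slices are TP$_2$ once $\Lambda$ is large.

\emph{The pure interaction is large.}
Let $F=G\cdot Z$, where $G=\ind{x>0}\ind{y>-\frac12}=\ind{p\text{ odd},\,q\text{ even}}$.
The pure three-way interaction $R$ is the least-squares residual of $F$ against sums of functions of two features.
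These sums are exactly the functions $f(p,q)+Z\cdot(\alpha(p)+\beta(q))$.
Minimizing over $f$ cell by cell leaves the objective
\[
\sum_{p,q}\tilde v\,(G-\alpha-\beta)^2,\qquad
\tilde v=\frac{w_0w_1}{w_0+w_1}=\frac{v}{\Lambda^{-(\sigma_-)^2}+\Lambda^{-(\sigma_+)^2}}\in[v/2,\,v].
\]
So Lemma~\ref{lem:path} applies as $\varepsilon\to0$, uniformly in $\Lambda$.
Here $G(p,p)=0$ and $G(p,p+1)=\ind{p\text{ odd}}$, which gives $\alpha(2n)+\beta(0)\to-n$. Consequently
\[
R(2n,0,1)-R(2n,0,0)=G(2n,0)-\alpha(2n)-\beta(0)\longrightarrow n .
\]
Fix $\varepsilon$ so that this difference is at least $2n/3$ for all $\Lambda$, and then take $\Lambda$ large enough for MTP$_2$.
One of the two entries has absolute value at least $n/3$.
\end{proof}

\end{document}
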